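# From Poisson Regularity toward Chaos for Every Dyson Index: All Correlations and the Tail of the Spacing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transition from an arbitrary spectrum toward Gaussian statistics is studied in Dyson's Brownian motion model for every real Dyson index $\beta>0$. All correlation functions are obtained in Fourier space as explicit series of elementary integrals. For a Poisson initial spectrum, the limit of infinitely many levels is taken. The resulting series converges absolutely for every order of the correlation and every value of the transition parameter $\tau$. The generating function of the level number is then determined asymptotically. For fixed $\beta$, $\tau$ and $z\ge0$, the number $\mathcal N(L)$ of levels in a long interval satisfies $\mathbb E\,z^{\mathcal N(L)}\sim C(z)\,L^{-\beta\tau(1-z)^2}e^{-(1-z)L}$, where $C(z)$ is a positive constant given as an expectation. The probability that a spacing exceeds $s$ behaves as $C(0)\,s^{-\beta\tau}e^{-s}$.

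## 1 Introduction

When an integrable quantum system is perturbed, its levels begin to repel, and their statistics move from those of a Poisson process toward those of a Gaussian ensemble. The standard model of this crossover, due to Rosenzweig and Porter [1], is a diagonal random matrix plus a small Gaussian one. The Gaussian part is orthogonal (GOE), unitary (GUE) or symplectic (GSE), with Dyson index $\beta=1,2,4$. Dyson's Brownian motion [2] extends the model to all $\beta>0$.

Early results were perturbative [3, 4]. Guhr [5] used supersymmetry to represent the $k$-level correlations for $\beta=2$ and arbitrary initial conditions as $2k$-fold integrals. He unfolded them in the Poisson case and reduced the two level function to a double integral. Other exact forms of that function are due to Pandey [6] and to Kunz and Shapiro [7].

These calculations rely on the unitary group integral. For the GOE, Guhr and Kohler [8] found an integral representation of the two level function. Datta and Kunz [9] obtained generating functions involving elliptic and hyperelliptic integrals. For general $\beta$, Forrester and Nagao [10] computed correlations between initial levels and a single level at a later time.

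The spacing distribution involves correlations of all orders. It is usually approximated by formulae for $2\times2$ matrices [11]. Counting statistics have recently been computed with replicas in the fractal phase, where the unfolded transition parameter diverges with the level number [12]. We know of no earlier determination of the tail of the spacing distribution at a finite transition parameter, even for $\beta=2$.

In this work we remove the restriction $\beta=2$ from the correlation formulae of Ref. [5]. Theorem 1 gives the correlations of every order for every $\beta>0$, any finite level number and arbitrary initial conditions. Theorem 2 gives their unfolded limit for Poisson initial conditions. These formulae are convergent series in Fourier space, not integrals of fixed dimension. Theorem 3 goes beyond fixed order. It gives the asymptotics of the counting statistics, the gap probability and the spacing tail at fixed transition parameter.

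Our expansion uses Dunkl operators. The idea of expanding their action in walks is taken from work on the spectral edge by Gorin, Xu and Zhang [13] and by Keating and Xu [14]. We also use the comparison of gaps with which Tsai [15] constructed the infinite system for $\beta\ge1$; see also Ref. [16]. The parabolic equation for the difference of two coupled motions is familiar from Ref. [17].

Section 2 defines the model, and Section 3 derives the general formula. Section 4 shows that the diffusion is local up to a common drift. Section 5 treats the Poisson case, and Section 6 discusses the results. The estimates of Section 4 are proved in the Appendix.

## 2 The Model

We define the transition ensemble in Section 2.1 and the Poisson initial condition in Section 2.2.

### 2.1 Transition Ensemble

Fix $\beta>0$ and $\tau>0$, and put $\theta=\beta/2$. The levels are the values at $t=\tau$ of the ordered solution of

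$$dx_j=dB_j+\theta\sum_{l\ne j}\frac{dt}{x_j-x_l},\qquad x_j(0)=a_j,\qquad j=1,\dots,N. \tag{2.1}$$

The $B_j$ are independent standard Brownian motions, independent of $a$. Cépa and Lépingle [18] proved that Eq. (2.1) has a unique ordered strong solution for every $\theta>0$ and every ordered $a$, coinciding levels included. Moreover, each $|x_j-x_l|^{-1}$ is almost surely integrable on $[0,\tau]$. Collisions therefore occupy a set of times of measure zero.

For $\beta=1,2,4$, the vector $x(\tau)$ has the law of the spectrum of $H^{(0)}+\sqrt\tau H^{(1)}$ [2]. Here $H^{(0)}$ has eigenvalues $a_j$, the matrix $H^{(1)}$ is drawn from the Gaussian ensemble with diagonal variance one, and Kramers pairs count once. For $\beta=2$ and unit mean spacing, $\tau=\lambda^2/2$ in the notation of Ref. [5].

The $k$-level correlation measure is defined by

$$R_k[f]=\mathbb E\sum_{j_1,\dots,j_k\ \rm distinct}f\big(x_{j_1}(\tau),\dots,x_{j_k}(\tau)\big).$$

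We use test functions

$$f(x)=\int_{\mathbb R^k}g(\kappa)\,e^{i\kappa\cdot x}\,d\kappa, \tag{2.2}$$

with $g$ continuous and compactly supported. Those with smooth $g$ are dense in Schwartz space, so they determine any tempered measure.

### 2.2 Poisson Ensemble

In the Poisson ensemble, the numbers $a_j/N$ are, before ordering, independent with an even density $p^{(0)}$. We assume that its characteristic function $\varphi$ is integrable. Then $p^{(0)}$ is bounded and continuous, and we normalize $p^{(0)}(0)=1$. The mean spacing at the origin is thus one, and $\int\varphi=2\pi$. After rescaling, the semicircle chosen in Ref. [5] is included.

## 3 Application of Dunkl Operators

Section 3.1 gives an operator form of the correlations, which is expanded in Section 3.2.

### 3.1 Operator Representation

Let $s_{jl}$ interchange $x_j$ and $x_l$, and put

$$D_j=\partial_j+\theta\sum_{l\ne j}\frac{1-s_{jl}}{x_j-x_l},\qquad \Delta=\sum_jD_j^2 .$$

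We use three standard facts [19, 20]. The $D_j$ commute, $[\Delta,x_j]=2D_j$, and on symmetric functions $\Delta/2$ is the generator of Eq. (2.1). On polynomials, therefore,

$$e^{\tau\Delta/2}\,x_j\,e^{-\tau\Delta/2}=A_j:=x_j+\tau D_j .$$

For fixed $a$, the process $|x(t)|^2$ is a squared Bessel process, so $x(t)$ has all exponential moments. Itô's formula and induction on the degree give, for every symmetric polynomial $P$,

$$\mathbb E_a P(x(\tau))=(e^{\tau\Delta/2}P)(a)=\big(P(A_1,\dots,A_N)1\big)(a). \tag{3.1}$$

Write $e_q=e^{iq\cdot x}$ and $\omega_0(p)=p^2/2$. We split $iA_j=i(x_j+\tau\partial_j)+\sum_{l\ne j}J_{jl}$. The first part generates

$$T_j(s)\,e_q=e^{-\tau[\omega_0(q_j+s)-\omega_0(q_j)]}\,e^{isx_j}e_q . \tag{3.2}$$

The divided differences act by

$$J_{jl}\,e_q=i\theta\tau\,\frac{1-s_{jl}}{x_j-x_l}\,e_q=-\theta\tau\int_{q_l}^{q_j}e_{q'}\,dp, \tag{3.3}$$

where $q'$ is obtained from $q$ by replacing $(q_j,q_l)$ with $(q_j+q_l-p,\,p)$.

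### 3.2 Correlations for Arbitrary Initial Conditions

A *word* is a tuple $w=(w_1|\dots|w_k)$, where $w_j$ is a finite, possibly empty, sequence of labels different from $j$. Let $m$ be its total length, and choose signs $\varepsilon\in\{\pm1\}^k$.

Start with all momenta $q_l$ equal to zero. For $j=1,\dots,k$ in turn, perform the $j$-th *walk*. It begins with a drift. Then, for each letter $l$ of $w_j$, it makes an exchange with $l$ followed by another drift. Each move has its own real variable $p$.

- A *drift* replaces $q_j$ by $p$. Its length is $|p-q_j|$, and its weight is the step function $\Theta(\varepsilon_j(p-q_j))$.
- An *exchange* with $l$ replaces $(q_j,q_l)$ by $(q_j+q_l-p,\,p)$. For a given function $\omega$, its weight is

$$\frac{\varepsilon_j}{2}\big[\operatorname{sgn}(q_j-p)-\operatorname{sgn}(q_l-p)\big]\;e^{-\tau[\omega(q_j)+\omega(q_l)-\omega(p)-\omega(q_j+q_l-p)]}. \tag{3.4}$$

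We set $\Theta(0)=1/2$ and $\operatorname{sgn}0=0$. Let $W_{w,\varepsilon}[\omega]$ be the product of all weights, and let $\kappa_j$ be the sum of the increments $p-q_j$ over the drifts of the $j$-th walk. There are $2m+k$ variables in all.

**Theorem 1.** *Let $\beta,\tau>0$ and $k\le N$. Let the initial levels have any law, and put $\Phi(q)=\mathbb E\,e^{iq\cdot a}$, with the levels listed in uniformly random order. For $f$ as in Eq. (2.2),*

$$R_k[f]=\frac{N!}{(N-k)!}\sum_{w,\varepsilon}(-\theta\tau)^m\int g(\kappa)\,W_{w,\varepsilon}[\omega_0]\,e^{-\tau|q|^2/2}\,\Phi(q)\,d^{2m+k}p . \tag{3.5}$$

*Here the labels lie in $\{1,\dots,N\}$, and $q$ is the vector of final momenta. The series converges absolutely.*

*Proof.* Put $\Psi_0=1$ and define, with oriented integrals,

$$\Psi_j=\sum_{r\ge0}\sum_{l_1,\dots,l_r\ne j}\int_0^{\kappa_j}\!ds_r\cdots\int_0^{s_2}\!ds_1\;T_j(\kappa_j-s_r)J_{jl_r}\cdots J_{jl_1}T_j(s_1)\Psi_{j-1}.$$

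Parametrize all integrals, including those in Eq. (3.3), linearly by $[0,1]$. Each term is then entire in $(\kappa,x)$. An exchange does not increase $\sum|q_l|$, so $\sum|q_l|\le\sum|\kappa_j|$ throughout. The terms with $m$ exchanges are therefore bounded in total by $C^m/m!$, locally uniformly in $(\kappa,x)$. For real arguments the bound is uniform in $x$.

Thus $\Psi_j$ is entire. It solves $\partial_{\kappa_j}\Psi_j=iA_j\Psi_j$ and equals $\Psi_{j-1}$ at $\kappa_j=0$. The Taylor coefficients of $\Psi_k$ in $\kappa$ are consequently $\prod_j\big((iA_j)^{n_j}/n_j!\big)1$. Comparison with Eq. (3.1) gives

$$\mathbb E_a\sum_{\rm distinct}e^{i(\kappa_1x_{j_1}(\tau)+\dots+\kappa_kx_{j_k}(\tau))}=\frac1{(N-k)!}\sum_{\sigma\in S_N}\Psi_k(\kappa;\sigma a).$$

Average over $a$ and integrate against $g$. The passage from the $s_r$ and $\kappa_j$ to the drift variables has Jacobian of modulus one. The orientation gives a factor $\varepsilon_j=\operatorname{sgn}\kappa_j$ for each exchange.

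It remains to collect the exponentials from Eq. (3.2). The total increase of $\sum_l\omega_0(q_l)$ during drifts equals its final value plus its total decrease during exchanges. This yields Eq. (3.5). ∎

## 4 Locality of the Diffusion

Two uniform estimates are stated in Section 4.1. In Section 4.2 they are used to pass to infinitely many levels.

### 4.1 Displacements and Distant Levels

Each initial level now carries its own Brownian motion. Let $y^R$ be the solution of Eq. (2.1) for the levels with $|a_j|\le R$ alone. The remaining levels initially exert at the origin the force

$$F_R=-\theta\sum_{|a_j|>R}1/a_j .$$

For $M\ge1$, call a random finite configuration *$M$-tame* if, after deletion of at most two levels,

$$\mathbb E\,e^{\sum h(a_j)}\le\exp\Big(M\int(e^h-1)\Big)\qquad\text{for all }h\ge0 .$$

Finite Poisson processes and independent samples with intensity at most $M$ have this property.

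**Lemma 1.** *There is $C_0=C_0(\theta,\tau)$ with the following property. For $K\ge10M$, $\ell\ge1$ and every $M$-tame configuration, outside an event of probability at most $C_{K,M}(eM/K)^{K\ell}$,*

$$\#\{j:|a_j|\le r\}\le C_0Kr\qquad\text{for all }r\ge\ell, \tag{4.1}$$

$$|x_i(t)-a_i-tF_1|\le C_0\big(\ell+\ell^{2/3}|a_i|^{1/3}\big)\qquad\text{for all }i\text{ and }t\le\tau. \tag{4.2}$$

Call an initial level in $[-R,R]$ *supported on the right* if it is the last one in $[-R,R]$, or if $[\sqrt R,2\sqrt R]$ contains at least $\sqrt R/M$ initial levels. Support on the left is defined by reflection.

**Lemma 2.** *Fix $M,r$ and $\delta>0$. The probability that some level with $|a_i|\le r$, supported on both sides, satisfies*

$$|x_i(\tau)-y_i^R(\tau)-\tau F_R|>\delta$$

*tends to zero as $R\to\infty$, uniformly over $M$-tame configurations.*

The proofs are in Appendices B and C.

### 4.2 Infinitely Many Levels

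Take a Poisson process whose intensity $\nu\le M$ is a step function with finitely many steps, equal to $1$ near $-\infty$ and to $\rho$ near $+\infty$. Up to two deterministic levels may be added. If $\rho=0$, we consider only the last level. For $M$ large enough, the levels considered are supported on both sides with probability tending to one as $R\to\infty$.

Truncate the configuration to $[-R',R']$ with $R'>R$. The Poisson part of $F_R$ has mean $-\theta\int_{R<|a|\le R'}\nu(a)\,da/a$ and variance at most $2\theta^2M/R$. The added levels contribute at most $2\theta/R$. By Lemma 2 and the Cauchy criterion, the limits

$$\xi_i=\lim_{R\to\infty}\big[y_i^R(\tau)-\theta\tau(1-\rho)\log R\big] \tag{4.3}$$

exist in probability. They are ordered like the $a_i$. Put

$$d_R=-\theta\tau\lim_{R'\to\infty}\Big[\int_{R<|a|\le R'}\frac{\nu(a)}{a}\,da+(1-\rho)\log R'\Big].$$

Letting $R'\to\infty$ in Lemma 2 gives

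$$\xi_i=y^R_i(\tau)+d_R+o(1) \tag{4.4}$$

for supported levels with $|a_i|\le r$. The error tends to zero in probability as $R\to\infty$, uniformly over these initial conditions for given $M$ and $r$.

By the Laplace functional of the Poisson process, the centered Poisson part of $F_1$ has uniformly bounded exponential moments of every order. Lemma 1 therefore passes to the limit with larger constants. Outside an event of probability $C_{K,M}(eM/K)^{K\ell}$, Eq. (4.1) holds and

$$|\xi_i-a_i-d_1|\le C_0\big(\ell+\ell^{2/3}|a_i|^{1/3}\big)\qquad\text{for all }i. \tag{4.5}$$

Suppose $\rho=1$. We may apply the lemmas to the same truncations with any other point as origin. The asymmetry of the truncation changes the mean force only by $O(1/R')$. Hence Eqs. (4.4) and (4.5) hold around every origin, and the $\xi_i$ do not depend on its choice. In particular, $\nu\equiv1$ gives a stationary point process $\Xi=\{\xi_i\}$.

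**Lemma 3.** *The levels of the ensemble of Section 2.2 converge in law to $\Xi$ as $N\to\infty$.*

*Proof.* The initial levels are uniformly tame. On $[-R,R]$ they converge in total variation to the unit Poisson process. Since $p^{(0)}$ is even, $F_R$ has mean zero and variance at most $2\theta^2M/R$.

By Lemma 1, only levels with $|a_i|\le r$ end in a given compact set, with probability tending to one as $r\to\infty$, uniformly in $N$. By Lemma 2 and Eq. (4.4), these levels are approximated in both systems by $y_i^R(\tau)$. Let $N$, then $R$, then $r$ tend to infinity. ∎

## 5 The Poisson Initial Condition

We compute the correlations of $\Xi$ in Section 5.1 and examine the two level case in Section 5.2. Counting statistics and spacings are treated in Section 5.3.

### 5.1 Correlation Functions

Call a word *ordered* if its labels larger than $k$ are $k+1,\dots,k+n$, in order of first appearance. Call it *reduced* if, in addition, each of these $n$ labels occurs at least twice.

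The final momentum of each of the $k+n$ labels is the variable of the last move involving that label. These $k+n$ variables are distinct, because every exchange is followed by a drift. We call them *terminal*, and we call the other $2m-n$ variables *free*.

**Theorem 2.** *Let $\beta,\tau>0$ and $k\ge1$, and let $f$ be as in Eq. (2.2) with $g$ smooth. For the ensemble of Section 2.2, $R_k[f]$ converges to $X_k[f]$, where $X_k$ is the $k$-level correlation measure of $\Xi$. With*

$$\omega(p)=\tfrac12p^2+\pi\theta|p|$$

*one has*

$$X_k[f]=\sum_{w\ \rm reduced}\ \sum_\varepsilon\,(2\pi)^{k+n}(-\theta\tau)^m\int g(\kappa)\,W_{w,\varepsilon}[\omega]\;d^{2m-n}p . \tag{5.1}$$

*The terminal variables are set to zero, and the free ones are integrated. The series converges absolutely and is an entire function of $(\beta,\tau)$.*

*Proof.* In Eq. (3.5) we have $\Phi(q)=\prod_l\varphi(Nq_l)$. Collect words that differ only by a renaming of the labels larger than $k$. Each ordered word with $k+n\le N$ then carries the factor

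$$\frac{N!}{(N-k-n)!\,N^{k+n}}\ \prod_{l=1}^{k+n}N\varphi(Nq_l).$$

The prefactor is at most one and tends to one.

*A uniform bound.* Let $\sum|\kappa_j|\le\Lambda$ on the support of $g$. All variables then lie in $[-\Lambda,\Lambda]$. Since $\omega_0$ is convex, $|W|\le1$.

The $m$ drifts that precede an exchange have free variables. Replace these by the lengths of the drifts, a triangular substitution with Jacobian of modulus one. The lengths sum to at most $\Lambda$. Each of the other $m+k$ variables contributes at most $A=\max(2\Lambda,\|\varphi\|_1)$.

There are at most $(m+1)^kb_{m+k}$ ordered words of length $m$, where $b_r$ is the Bell number. Uniformly in $N$, the series is thus dominated by

$$2^k\|g\|_\infty\sum_{m\ge0}(m+1)^k\,b_{m+k}\,A^{m+k}\,\frac{(\theta\tau\Lambda)^m}{m!}. \tag{5.2}$$

This is finite, because $\sum_r b_ry^r/r!=\exp(e^y-1)$ is entire.

*The limit of one term.* Write the terminal variables as $u_l/N$. We must examine the arguments of the step and sign functions when the terminal variables vanish.

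- In an exchange, $q_j$ is the free variable of the preceding drift.
- In an exchange, $q_l$ is a free variable, unless $l$ has not been involved before.
- In a drift, $q_j$ contains a free variable with coefficient one, unless $j$ has not been involved before.

Each argument therefore remains a nonzero linear form in the free variables, with one exception: a move that is both the first and the last for some label $l$. Such a move produces one factor $\Theta(\pm u_l)$ or one term $\operatorname{sgn}u_l$. Since $\varphi$ is even, integration over $u_l$ replaces these by $1/2$ and $0$, their assigned values at zero.

Dominated convergence now gives Eq. (5.1), but with $\omega_0$ in place of $\omega$ and with a sum over all ordered words.

*Labels that occur once.* An exchange with a label larger than $k$ that occurs only once has $q_l=p=0$. It leaves the momenta unchanged and splits a drift at an intermediate momentum $v$. Its total factor is $-\pi\theta\tau\,\varepsilon_j\operatorname{sgn}v$.

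Insert $r$ such exchanges into a drift from $q_j$ to $p$, integrate over their positions, and sum over $r$. The result is

$$\sum_{r\ge0}\frac{\big[-\pi\theta\tau(|p|-|q_j|)\big]^r}{r!}=e^{-\pi\theta\tau(|p|-|q_j|)} .$$

All momenta start and end at zero. Hence the increase of $\sum|q_l|$ during drifts equals its decrease during exchanges. These factors therefore turn $\omega_0$ into $\omega$ and leave the sum over reduced words.

For complex $\theta$ and $\tau$, the total exponent in $W$ is still $-\tau$ times the sum of the increments of $\omega$ over the drifts. Its modulus is at most $|\tau|\Lambda(\Lambda+\pi|\theta|)$. The bound (5.2) then shows that the series is entire.

*Identification of the limit.* The function

$$h(x)=\Big(\frac{\sin x}{x}\Big)^2+\Big(\frac{\sin(x+1)}{x+1}\Big)^2$$

is bounded, is of the form (2.2), and is at least $c/(1+x^2)$. Applying Eq. (5.2) to products of $h$ bounds every moment of $\sum_j(1+x_j(\tau)^2)^{-1}$, uniformly in $N$. This gives uniform integrability and uniform control of the tails for Schwartz functions $f$. Lemma 3 now yields $R_k[f]\to X_k[f]$. ∎

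The function $\omega$ is the relaxation rate found in Ref. [10] for the correlation between the initial and the final level density.

### 5.2 Two Level Correlations

A walk that starts with all momenta zero and makes an exchange cannot end at zero, since all momenta keep the sign $\varepsilon_j$. For $k=1$ only the empty word remains, and $\Xi$ has density one.

For $k=2$, define the form factor $\mathcal K$ by

$$X_2[f]=(2\pi)^2g(0,0)+2\pi\int g(\kappa,-\kappa)\,\big(\mathcal K(\kappa)-1\big)\,d\kappa .$$

By the same observation, a nonempty word contributes only if $w_2$ contains the letter $1$. Thus $m\ge2n+1$. The last drift variable of the first walk is then free and can be replaced by $\kappa_1=-\kappa_2=\kappa$. Rescaling the other free variables shows that the word contributes $O(|\kappa|^{2m-n-1})$.

For $\kappa>0$, the nonzero contributions through order $\kappa^4$ are as follows.

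| Words | Contribution to $\mathcal K-1$ |
|---|---|
| $(\emptyset\mid1)$ | $-2\pi\theta\tau\int_0^\kappa e^{-\tau(\kappa+2\pi\theta)v}\,dv$ |
| $(2\mid1)$ | $\frac{2\pi}3\theta^2\tau^2\kappa^3-\frac{\pi^2}2\theta^3\tau^3\kappa^4$ |
| $(\emptyset\mid11)$ | $\frac{\pi}3\theta^2\tau^2\kappa^3-\frac{\pi^2}2\theta^3\tau^3\kappa^4$ |
| $(3\mid31),\ (3\mid13),\ (\emptyset\mid313),\ (\emptyset\mid133)$ | $4\pi^2\theta^3\tau^3\kappa^4\big(-\frac5{24}-\frac18+\frac1{24}+\frac1{24}\big)$ |

Hence

$$\mathcal K(\kappa)=1-\pi\beta\,\frac{1-e^{-\tau\kappa(\kappa+\pi\beta)}}{\kappa+\pi\beta}+\frac{\pi\beta^2\tau^2}{4}\kappa^3-\frac{\pi^2\beta^3\tau^3}{4}\kappa^4+O(\kappa^5). \tag{5.3}$$

For $\beta=2$ this agrees with the expansion of the Bessel function formula of Ref. [7].

### 5.3 Counting Statistics and Spacing Distribution

Let $\mathcal N(L)$ be the number of levels of $\Xi$ in $[0,L]$. Let $S$ be a typical nearest neighbor spacing. Thus $\mathbb P(S>s)$ is the mean number of levels per unit length that are followed by a gap longer than $s$.

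**Theorem 3.** *Fix $\beta,\tau>0$ and a real $z\ge0$. There is a constant $C(z)\in(0,\infty)$, depending also on $\beta$ and $\tau$, such that as $L\to\infty$*

$$\mathbb E\,z^{\mathcal N(L)}=1+\sum_{k\ge1}\frac{(z-1)^k}{k!}X_k\big([0,L]^k\big)\sim C(z)\,L^{-\beta\tau(1-z)^2}\,e^{-(1-z)L}. \tag{5.4}$$

*For $z=0$ this is the gap probability. Moreover,*

$$\mathbb P(S>s)\sim C(0)\,s^{-\beta\tau}e^{-s}\qquad(s\to\infty). \tag{5.5}$$

The power law arises because the two ends of an interval of altered density are displaced by a logarithmically large force.

*Proof for $z>0$.* Take $M=\max(2,z,2/z)$. Let $\eta_i$ be the levels (4.3) for the intensity equal to $1$ on the negative axis and to $z$ on the positive axis. Fix $c$ such that almost surely no $\eta_i$ equals $c$. This excludes only countably many values. Put

$$Q=\sum_i\big(1_{\eta_i\ge c}-1_{a_i\ge0}\big).$$

By Eq. (4.5), only finitely many terms are nonzero.

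Now let $\widetilde{\mathbb E}$ refer to the intensity $z$ on $[0,L']$ and $1$ elsewhere. Its density with respect to the unit Poisson law is $z^{\mathcal N_0}e^{(1-z)L'}$, where $\mathcal N_0$ counts the initial levels in $[0,L']$. For this intensity,

$$d_R=\theta\tau(1-z)\log(L'/R),\qquad 1\le R\le L'.$$

Put $d=d_1$ and choose $L'\sim L$ so that $L=L'-2d-2c$. By stationarity we may count levels in $[d+c,\,L'-d-c]$. This gives

$$\mathbb E\,z^{\mathcal N(L)}=e^{-(1-z)L'}\;\widetilde{\mathbb E}\,z^{Q_1+Q_2}, \tag{5.6}$$

where

$$Q_1=\sum_i\big(1_{\xi_i\ge d+c}-1_{a_i\ge0}\big),\qquad Q_2=\sum_i\big(1_{\xi_i\le L'-d-c}-1_{a_i\le L'}\big).$$

Suppose Eqs. (4.1) and (4.5) hold with $\ell\ge|c|$. A level contributing to $Q_1$ satisfies $|a_i|\le\ell+C_0(\ell+\ell^{2/3}|a_i|^{1/3})$. Hence $|a_i|\le C_1\ell$, with $C_1\ge1$ independent of $K$. Therefore

$$\widetilde{\mathbb P}\big(|Q_1|>C_0C_1K\ell\big)\le C_{K,M}(eM/K)^{K\ell}.$$

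Since $K$ is arbitrary, every exponential moment of $|Q_1|$ is bounded uniformly in $L'$. By reflection the same holds for $Q_2$. The case $z=1$ shows that $\mathcal N(L)$ has all exponential moments, which justifies the series in Eq. (5.4).

The same estimate shows that only levels with $|a_i|\le r$ contribute to $Q_1$, with probability uniformly close to one for large $r$. For these levels Eq. (4.4) reads

$$\xi_i-d=y_i^R(\tau)-\theta\tau(1-z)\log R+o(1),$$

uniformly in $L'>2R$. The main term depends only on the initial levels in $[-R,R]$ and their Brownian motions. It is precisely the approximation (4.3) to $\eta_i$.

The mirror statement for $Q_2$ involves the disjoint interval $[L'-R,L'+R]$. By the choice of $c$, the pair $(Q_1,Q_2)$ therefore converges in law to two independent copies of $Q$. The moment bound lets us pass to the limit in Eq. (5.6). Inserting $L'=L+2d+2c$ gives Eq. (5.4), with

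$$C(z)=\big(e^{-(1-z)c}\,\mathbb E\,z^Q\big)^2 .$$

*Proof for $z=0$ and for the spacings.* Start from two levels at $0$ and $\gamma>0$, together with a unit Poisson process outside $[0,\gamma]$. Let $G_\gamma$ be the final distance between these two levels. The evolution preserves order and commutes with translations. The Mecke formula for consecutive Poisson points therefore gives

$$\mathbb P(S>s)=\int_0^\infty e^{-\gamma}\,\mathbb P(G_\gamma>s)\,d\gamma, \tag{5.7}$$

$$\mathbb P(\mathcal N(L)=0)=\int_0^\infty e^{-\gamma}\,\mathbb E(G_\gamma-L)_+\,d\gamma=\int_L^\infty\mathbb P(S>s)\,ds. \tag{5.8}$$

Here $d_R=\theta\tau\log_+(\gamma/R)$. Write

$$G_\gamma=\gamma-\beta\tau\log_+\gamma-V_\gamma .$$

By Eq. (4.5), applied at both ends, every exponential moment of $|V_\gamma|$ is bounded uniformly in $\gamma>0$.

For $\gamma>2R$, the level at $0$ is the last one in $[-R,R]$, so Eq. (4.4) applies to it. As before, $V_\gamma$ converges in law to $Y+Y'$ as $\gamma\to\infty$. Here $Y$ and $Y'$ are independent copies of the limit (4.3) for a level at the origin, with a unit Poisson process on its left and nothing on its right.

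Substitute $\gamma=s+\beta\tau\log s+v$ in Eq. (5.7), with $s\ge1$:

$$s^{\beta\tau}e^s\,\mathbb P(S>s)=\int_{\gamma>0}e^{-v}\,\mathbb P\big(V_\gamma<v+\beta\tau(\log s-\log_+\gamma)\big)\,dv .$$

For $v\ge0$ the integrand is at most $e^{-v}$. For $v<0$ we have $\log s-\log_+\gamma\le\log(1+|v|)$, so it is at most $Ce^{v}(1+|v|)^{2\beta\tau}$. Dominated convergence gives the limit

$$\int e^{-v}\,\mathbb P(Y+Y'<v)\,dv=\big(\mathbb E\,e^{-Y}\big)^2=:C(0).$$

This proves Eq. (5.5). Equation (5.8) then gives Eq. (5.4) for $z=0$. ∎

## 6 Summary and Discussion

We obtained the correlations of every order for the transition toward Gaussian statistics, for all $\beta>0$ and all finite values of the transition parameter. No group integral is needed. In the Poisson case, the unfolded correlations are built from the single exchange weight (3.4), and they do not depend on the shape of the initial density.

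At every finite $\tau$, the spacing tail keeps the exponential rate of the Poisson spectrum. Level repulsion enters through the power $s^{-\beta\tau}$ and a constant. For the model of Ref. [5], the tail is $C(0)\,s^{-\lambda^2}e^{-s}$.

We have not evaluated the constants $C(z)$ in closed form. Our estimates are also not uniform as $\tau\to\infty$, so they do not describe the crossover to the Gaussian decay of the gap probability in the pure ensembles.

## Appendix

Appendix A contains comparison principles. Lemma 1 is proved in Appendix B and Lemma 2 in Appendix C.

## A Comparison Principles

Let $h$ be an absolutely continuous vector function with $h(0)\le0$ and $h'\le A(t)h$ almost everywhere, componentwise. Suppose that $A$ has nonnegative off-diagonal entries and nonpositive column sums. Then $h\le0$. Indeed, with $P=\{i:h_i>0\}$, almost everywhere

$$\frac d{dt}\sum_i(h_i)_+\le\sum_jh_j\sum_{i\in P}A_{ij}\le0 .$$

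For two ordered vectors $x,y$ without collisions, the difference of the drifts in Eq. (2.1) is $A(x-y)$. Here

$$A_{ij}=\frac{\theta}{(x_i-x_j)(y_i-y_j)}>0\qquad(i\ne j),$$

and all row and column sums vanish. This gives the first of three comparisons for solutions with common Brownian motions.

**(A1)** If $x(0)\le\tilde x(0)$, then $x(t)\le\tilde x(t)$.

Next let $I$ be a set of consecutive labels, and let $y$ solve Eq. (2.1) for these levels alone. Write $f_i=\theta\sum_{j\notin I}(x_i-x_j)^{-1}$ for the outside force.

**(A2)** If $|f_i-F|\le\delta$ for all $i\in I$ up to time $t$, with constants $F$ and $\delta$, then $|x_i(t)-y_i(t)-tF|\le t\delta$.

To see this, take $h_i=\pm(x_i-y_i-tF)-t\delta$.

**(A3)** The difference $x_i(t)-y_i(t)$ is nonincreasing in $i\in I$.

For the proof, let $h$ be the gaps of $x$ within $I$ minus those of $y$. The internal drift of a gap $\gamma_i$ is

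$$\theta\Big[\frac2{\gamma_i}+\sum\Big(\frac1{\gamma_i+D}-\frac1D\Big)\Big],$$

where $D$ runs over the distances from the other levels of $I$ to the nearer end of the gap. This drift is nondecreasing in every other gap. The sum of all these drifts is the internal drift of the distance between the extreme levels, which is decreasing in every gap.

Thus the Jacobian, averaged along the segment between the two gap vectors, has the required signs. The outside force contributes $f_{i+1}-f_i\le0$. Hence $h\le0$.

## B Proof of Lemma 1

By enlarging $C_{K,M}$ we may assume that $\ell$ is large in terms of $K$. Constants $C,c$ in this appendix depend only on $\theta$ and $\tau$.

*Windows.* For $b\in\mathbb Z$ put $c_b=\ell\operatorname{sgn}(b)|b|^{3/2}$ and $J_b=(c_b,c_{b+1}]$. The length $|J_b|$ is at least $\ell$ and is comparable to $\ell(1+|b|)^{1/2}$. Neighboring lengths differ by a factor of at most two.

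Let $n_b$ count the initial levels in $J_b$. Tameness and Markov's inequality give

$$\mathbb P(n_b>K|J_b|)\le(K/M)^2(eM/K)^{K|J_b|}.$$

For every $h>0$ they also give $\mathbb P(|F_\ell-F_1|>\ell)\le C_{h,M}\,\ell^{C_{h,M}}e^{-h\ell}$. Up to the allowed probability, we may therefore condition on a configuration with $n_b\le K|J_b|$ for all $b$ and $|F_\ell-F_1|\le\ell$.

*One isolated block.* Let $y$ solve Eq. (2.1) with $n$ levels starting at zero, and put $Z=\sum_i\cosh(hy_i)$. By convexity,

$$\frac{\sinh u-\sinh v}{u-v}\le\frac{\cosh u+\cosh v}{2}.$$

The drift of $Z$ is therefore at most $h^2(1+\theta n)Z/2$. Apply Itô's formula to $h^{-1}\log(2Z)\ge\max|y_i|$, with $h=n^{-1/2}$. This gives

$$\max_i|y_i(t)|\le Cn^{2/3}+\mathcal M_t,$$

where $\mathcal M$ is a martingale with $\mathcal M_0=0$ and $\langle\mathcal M\rangle_t\le t$.

For $n\le K|J_b|$ and large $\ell$, the block thus stays within $|J_b|/16$ of its starting point, except with probability $e^{-c|J_b|^2}$. The sum of these probabilities over $b$ is at most $Ce^{-c\ell^2}$.

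*Interacting blocks.* Move all initial levels in $J_b$ to $c_b$, for every $b$. By (A1), the resulting solution satisfies $\tilde x\le x$. Let $\sigma$ be the first time at which $|\tilde x_i-c_b-tF_\ell|=|J_b|/8$ for some level $i$ in some block $b$.

Until $\sigma$, levels in distinct blocks $b,b'$ are at least $|c_b-c_{b'}|/2$ apart. For $i$ in block $b$, the outside force satisfies

$$f_i-F_\ell=\theta\sum_{a_j\notin J_b}\frac1{\tilde x_i-\tilde x_j}+\theta\sum_{|a_j|>\ell}\frac1{a_j}.$$

For blocks with $|b'|\le2|b|+4$, estimate the two sums separately. Block $b'$ contributes at most $CK/|b-b'|$ to the first, where $b'\ne b$, and at most $CK/(1+|b'|)$ to the second.

For the other blocks, combine the two terms belonging to each $j$. Block $b'$ then contributes at most

$$CK|J_{b'}|\,\frac{|c_b|+|J_{b'}|}{c_{b'}^2}\le CK\big(|b|^{3/2}|b'|^{-5/2}+|b'|^{-2}\big).$$

Summing over $b'$ gives $|f_i-F_\ell|\le CK\log(2+|b|)$. For large $\ell$ this is at most $|J_b|/(32\tau)$.

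On the event that all isolated blocks obey their bounds, (A2) now gives $|\tilde x_i-c_b-tF_\ell|\le3|J_b|/32$ until $\min(\sigma,\tau)$. Hence $\sigma>\tau$.

Moving the levels to the right endpoints gives the upper bound in the same way. Thus $|x_i(t)-a_i-tF_\ell|\le2|J_b|$ for $a_i\in J_b$. Since $|J_b|\le C(\ell+\ell^{2/3}|a_i|^{1/3})$ and $|F_\ell-F_1|\le\ell$, Eq. (4.2) follows. The window counts imply Eq. (4.1). ∎

## C Proof of Lemma 2

Put $\mu=\sqrt R$, $I=\{i:|a_i|\le R\}$, $y=y^R$ and $\hat x_i=x_i-tF_R$. Apply Lemma 1 with $K=10M$ to the full configuration and to its part in $[-R,R]$. Fix $\ell$ so that the exceptional probability is as small as desired. We work on the complementary event, and constants may now depend on $\ell$ and $M$.

Equation (4.1) gives $|F_1-F_R|\le C\log R$. Therefore

$$|\hat x_i(t)-a_i|\le C(\mu+|a_i|)^{1/3}\quad\text{for all }i,\qquad |y_i(t)-a_i|\le C(\mu+|a_i|)^{1/3}\quad\text{for }i\in I. \tag{C.1}$$

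For $|a_i|\le4\mu$ and large $R$, the outside force consequently obeys

$$|f_i-F_R|\le C\sum_{|a_j|>R}\frac{\mu+|a_j|^{1/3}}{a_j^2}\le\frac C\mu . \tag{C.2}$$

By (A3), $v_i=\hat x_i-y_i$ is nonincreasing in $i\in I$. Let $|a_{i_0}|\le r$. We show that support on the right implies $v_{i_0}(\tau)\ge-C\mu^{-1/4}$, outside a further event of vanishing probability. Reflection gives the upper bound.

Suppose first that $i_0$ is the last label of $I$. The gaps of $x$ are at most those of $y$, so the internal force on $x_{i_0}$ is at least that on $y_{i_0}$. Equation (C.2) gives $v_{i_0}'\ge-C/\mu$, which suffices.

Otherwise, choose a smooth $\chi\ge0$ that is supported in $[1/4,3]$ and equals one on $[1/2,5/2]$. Let $\psi'(x)=\chi(x/\mu)$, and put

$$U(t)=\sum_{i\in I}\big[\psi(\hat x_i)-\psi(y_i)\big],\qquad \Gamma(x,y)=\frac{\psi'(x)-\psi'(y)}{x-y}.$$

Then $U(0)=0$, and Itô's formula gives, with all labels in $I$,

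$$\begin{aligned}dU={}&\sum_i\big[\psi'(\hat x_i)-\psi'(y_i)\big]dB_i+\frac12\sum_i\big[\psi''(\hat x_i)-\psi''(y_i)\big]dt\\&+\sum_i\psi'(\hat x_i)(f_i-F_R)\,dt+\theta\sum_{i<j}\big[\Gamma(\hat x_i,\hat x_j)-\Gamma(y_i,y_j)\big]dt .\end{aligned}$$

By Eq. (C.1), only levels in $P=\{i:\mu/8\le a_i\le4\mu\}$ meet the support of $\psi'$. There are at most $C\mu$ of them. The martingale has quadratic variation at most $C\mu$ on our event. It is therefore at most $\mu^{3/4}$ in modulus, outside an event of probability $O(\mu^{-1/2})$. The second and third terms are $O(1)$.

In the last term, only pairs with a member in $P$ contribute. Since $|\nabla\Gamma|\le C\mu^{-2}$, the pairs starting inside $[-8\mu,8\mu]$ give $O(\mu^{1/3})$. For $i\in P$ and $8\mu<|a_j|\le R$ we have $\Gamma(x,y)=\psi'(x)/(x-y)$. These pairs give at most

$$C\mu\sum_{8\mu<|a_j|\le R}\Big(\frac{\mu^{1/3}}{\mu|a_j|}+\frac{|a_j|^{1/3}}{a_j^2}\Big)\le C\mu^{1/3}\log R .$$

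Hence $|U(\tau)|\le C\mu^{3/4}$.

On the other hand, $U(\tau)=\sum_{i\in P}\alpha_iv_i(\tau)$, where $\alpha_i\ge0$ is the mean of $\psi'$ between $y_i$ and $\hat x_i$. We have $\alpha_i=1$ for $a_i\in[\mu,2\mu]$, so $\sum\alpha_i\ge\mu/M$. For large $R$, all of $P$ lies to the right of $i_0$. Monotonicity of $v$ gives

$$v_{i_0}(\tau)\ge\frac{U(\tau)}{\sum\alpha_i}\ge-C\mu^{-1/4}.$$

This proves the lemma. ∎
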